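# Approximating equitable locations in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Equitable location models judge a pattern of facilities by the whole distribution of distances it produces. We show that a large part of these preferences can be approximated to any fixed accuracy in the plane, and in every metric space of fixed doubling dimension. For fixed $q$ and $\varepsilon$, a randomized algorithm lists patterns of at most $p$ facilities so that every such pattern is matched by a listed one, within the factor $1+\varepsilon$, for all convex disutilities of elasticity at most $q$ simultaneously. The number $p$ is part of the input. The time is polynomial when the clients are unweighted or their weights are written in unary. This yields a randomized polynomial-time approximation scheme for every efficiently computable monotone symmetric norm whose value at least doubles when the burdened population is multiplied by a fixed factor. The mean–Gini and mean–semideviation models are covered. For rank-dependent criteria, when one list must serve all population sizes, the condition is also necessary unless NP = RP.

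**Keywords** Location · Equity · Inequality measures · Symmetric norms · Approximation schemes

## 1 Introduction

A planner of public facilities wants distances to be both short and evenly shared. Equitable dominance combines the two requirements in one partial order (Kostreva and Ogryczak 1999), and mean-equity models replace it by the mean and one inequality measure (Mandell 1991). Ogryczak (2009) gave conditions under which the sum of these two quantities respects the order. He noted that a bicriteria model may miss some equitably efficient locations, and he left efficient algorithms to further research. We address both points for the problem of locating $p$ facilities in a space of fixed dimension.

For sums of distances, or of a fixed power of them, polynomial-time approximation schemes are known (Arora et al. 1998; Cohen-Addad et al. 2019, 2021; Friggstad et al. 2019). For the maximum distance there is none, even in the plane, unless P = NP (Feder and Greene 1988). Between these cases lie the convex, positively homogeneous, equitably consistent criteria, that is, the monotone symmetric norms. A single ordered weighted sum can be reduced to separable objectives by guessing thresholds (Aouad and Segev 2019; Chakrabarty and Swamy 2019). A general norm instead leads to logarithmically many simultaneous constraints (Chen et al. 2025).

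For general norms, Chakrabarty and Swamy (2019) obtained a constant factor in every metric space. Abbasi et al. (2023) obtained the factor $1+\varepsilon$ in spaces of fixed doubling dimension, but in time exponential in $p$. A list of polynomial size containing a near-optimal solution for every norm is known to exist (Gupta et al. 2025), although the hardness of the center problem prevents us from computing it.

We compute such a list, without opening additional facilities, for all norms that respond to the number of burdened clients. The precise condition is a finite-dimensional form of having a finite upper Boyd index (Boyd 1969). The result follows from a stronger one, which mentions no criterion: every attainable distribution of distances can be matched for all convex disutilities of bounded elasticity at once. We know of no earlier scheme for this class of norms with $p$ as part of the input.

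Several ideas in the proof are borrowed. Closing facilities that have no counterpart in a known solution comes from Cohen-Addad et al. (2019). Treating separately the instances on which logarithmically many facilities can be spared comes from Cohen-Addad et al. (2025). We also use the cells of Har-Peled and Mazumdar (2004), shifting (Hochbaum and Maass 1985), random ball carving (Bartal 1996), color coding (Alon et al. 1995) and the rounding of Beck and Fiala (1981). The main new steps are two decompositions whose losses depend on the number of unmatched facilities rather than on $p$, and a search that controls all distance scales in polynomial time.

Section 2 states the problem and the main theorem. Section 3 reduces it to logarithmically many separable criteria. The decompositions are built in Sect. 4 and the algorithm is completed in Sect. 5. Section 6 gives the consequences for norms and inequality measures.

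## 2 Equitable dominance and elasticity

We are given clients $I=\{1,\dots,m\}$, $m\ge2$, a set $J$ of distinct sites and an integer $p\le|J|$. Clients and sites are points of a metric space with rational distances $d$. Clients may coincide, so integer demand weights are represented by repetition. The length of this input is $n$. A *pattern* is a nonempty set $S\subseteq J$ of at most $p$ sites, and its outcome vector is $\mathbf y(S)=(d(i,S))_{i\in I}$.

The space has *doubling dimension* at most $\nu$ if every ball can be covered by $2^\nu$ balls of half its radius. For $a\ge1$, a ball of radius $ar$ then contains at most $(4a)^\nu$ points that are pairwise more than $r$ apart. Every normed space of fixed dimension has bounded doubling dimension.

Let $\mu(\mathbf y)$ be the mean outcome, $M(\mathbf y)$ the largest outcome and $\bar\theta_k(\mathbf y)$ the sum of the $k$ largest outcomes. Weak equitable dominance $\mathbf y\preceq_e\mathbf y'$ means that $\bar\theta_k(\mathbf y)\le\bar\theta_k(\mathbf y')$ for all $k$. It is equivalent to

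$$\sum_{i\in I}u(y_i)\le\sum_{i\in I}u(y_i')\quad\text{for all convex nondecreasing }u \tag{1}$$

(Marshall and Olkin 1979). Very steep functions $u$ make (1) as hard to approximate as the center problem. We therefore bound the elasticity. Let $\mathcal U_q$ consist of the convex nondecreasing functions on $[0,\infty)$ with

$$u(0)=0,\qquad u(ax)\le a^q u(x)\quad\text{for all }a\ge1,\ x\ge0 .$$

**Theorem 1** *Fix $\nu$, $q\ge1$ and $\varepsilon>0$. There is a randomized algorithm, polynomial in $n$, that returns a list of patterns for any instance of doubling dimension at most $\nu$. With probability at least $1/2$, for every pattern $S^*$ the list contains a pattern $S$ such that*

$$\sum_{i\in I}u(d(i,S))\le(1+\varepsilon)\sum_{i\in I}u(d(i,S^*))\quad\text{for all }u\in\mathcal U_q. \tag{2}$$

The theorem also covers facilities placed anywhere in a Euclidean space of fixed dimension. Let $d_{\min}$ and $d_{\max}$ be the extreme positive distances between clients. Take as sites the client points and, for each client and each power of two $r\in[\varepsilon d_{\min},2d_{\max}]$, an $\varepsilon r$-net of the ball of radius $r$ around that client. Any facility can be moved to one of these sites while multiplying each distance by at most $1+O(\varepsilon)$. Irrational distances are rounded up to a fine grid.

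The first example below shows why local search, which gives schemes for sums of powers, cannot simply be run on a mean-equity criterion. The second shows that the dependence of Theorem 1 on the total demand is unavoidable.

*Example 1* Place $p$ blocks very far apart in the plane. Each has two clients at distance $1.1$ from one another, a site P1 at distance $1$ from both, and a site P2 at the first client. Let $D$ be Gini's mean difference, so that $\mu+D=m^{-2}\sum_{i,j}\max\{y_i,y_j\}$. If a fraction $x$ of the blocks use P2, then $\mu+D=1+0.1x-0.275x^2$. The optimum is $0.825$, at $x=1$. Yet the pattern with $x=0$ cannot be improved by exchanging fewer than a third of its facilities.

*Example 2* On a line, place $16^{2j}$ clients at $x_j=16^{-j}$ for $j=1,\dots,k$, and $16^{2k+2}$ clients at $0$. These points are also the sites. Let $k$ be even, $p=k/2+1$, $q=3$ and $\varepsilon=1$, and let $S^*$ consist of $0$ and half of the points $x_j$. We test (2) with the functions $h_t$ defined in (3) below. If $x_j\in S^*$ and $t=x_j$, then $S^*$ costs at most $\frac4{15}16^j$, while a pattern without $x_j$ costs at least $(\frac{15}{16})^3 16^j$. For $t=x_k$, the pattern $S^*$ costs at most $4\cdot16^k$, while a pattern without $0$ costs at least $16^{k+2}$. Thus only $S=S^*$ satisfies (2). The list needs $\binom{k}{k/2}=m^{\Omega(1)}$ members, although there are only $k+1$ demand points.

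## 3 Smoothed criteria

For an integer $q\ge2$ and $t>0$ let

$$h_t(x)=\begin{cases}x^q/t^{q-1}&\text{if }x\le t,\\ qx-(q-1)t&\text{if }x\ge t,\end{cases} \tag{3}$$

and let $h_0(x)=qx$. These functions belong to $\mathcal U_q$, and they are familiar from interpolation between $L_1$ and $L_q$. If $Z$ is a random variable with $\Pr(Z>z)=z^{-q}$ for $z\ge1$, then

$$h_t(x)=(q-1)\,\mathbb E\,(xZ-t)_+ . \tag{4}$$

Every $u\in\mathcal U_{q_0}$ is a nonnegative mixture of the functions $(x-t)_+$, $t\ge0$. Hence $\mathbb E\,u(xZ)$ is a nonnegative mixture of the functions $h_t(x)$. Moreover, for $q>q_0$,

$$u(x)\le\mathbb E\,u(xZ)\le\frac{q}{q-q_0}\,u(x).$$

It is therefore enough to prove (2) for the functions $h_t$, for every fixed integer $q\ge2$.

Fix a small $\eta\le1/10$, depending on $q$ and $\varepsilon$, with $1/\eta$ an integer. Constants and $O(\cdot)$ may depend on $q$, $\nu$ and $\eta$, whereas $O_q(\cdot)$ depends on $q$ only.

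Fix the target $S^*$ and write $\mathbf y^*=\mathbf y(S^*)$. By adding sites we may assume $|S^*|=p$. We may also assume $\mathbf y^*\ne0$, since a pattern with zero outcomes is easily found when it exists. To *guess* a quantity determined by $S^*$ means to try all its possible values. Runs that exceed their time bound or open more than $p$ sites are discarded.

Guess a power of two $\mu_0$ with $\mu_0\le\mu(\mathbf y^*)<2\mu_0$. Let $T$ consist of the numbers $\eta\mu_0(1+\eta)^k$, $k\ge0$, up to the first one that is at least $8m\mu_0$. Put $L=|T|$. Then $L=\Theta(\log m)$, so that $2^{O(L)}$ is polynomial in $m$. Directly from (3),

$$h_{t'}\le h_t\le(t'/t)^{q-1}h_{t'}\quad\text{for }0<t\le t'. \tag{5}$$

For each $t\in T$ guess the smallest number $b_t$ of the form $m\mu_0(1+\eta)^k$, with $k$ an integer, that is at least $\sum_i h_t(y_i^*)$. The first of these numbers has constantly many possible values. By (5), so has each later one once its predecessor is known. This gives $2^{O(L)}$ guesses. Define

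$$\mathbf h(x)=(h_t(x)/b_t)_{t\in T},\qquad \mathbf H(\mathbf y)=\sum_{i\in I}\mathbf h(y_i).$$

We call $\mathbf H(\mathbf y)$ the *load* of $\mathbf y$. An inequality between a vector and a number applies to every component. Thus $\mathbf H(\mathbf y^*)\le1$.

**Lemma 1** *If $\mathbf H(\mathbf y)\le1+O_q(\eta)$, then $\sum_i h_t(y_i)\le(1+O_q(\eta))\sum_i h_t(y^*_i)$ for all $t\ge0$.*

*Proof* Between consecutive members of $T$ use (5). For $t\le t_0=\eta\mu_0$ we have $qx-qt_0\le h_{t_0}(x)\le h_t(x)\le qx$. Hence $\sum_i h_t(y_i)\le\sum_i h_{t_0}(y_i)+q\eta m\mu_0$, while $\sum_i h_t(y_i^*)\ge\sum_i h_{t_0}(y_i^*)\ge q(1-\eta)m\mu_0$. This proves the claim for $t\le t_0$.

In particular, $t=0$ gives $M(\mathbf y)\le8m\mu_0$. From the last member of $T$ onwards, both sums therefore use only the first branch of (3), and their ratio does not change. □

It remains to find a pattern of load $1+O_q(\eta)$. We start from a constant-factor solution, using Theorem 9.2 of Chakrabarty and Swamy (2019). Given clients in a metric space and a list of ordered weighted sums with nonnegative nonincreasing weights, their algorithm selects at most $p$ clients as facilities. It runs in polynomial time and minimizes the largest of these sums within an absolute constant factor.

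**Lemma 2** *With polynomially many guesses one finds a set $A$ of exactly $p$ sites such that $\mathbf y(A)\preceq_e c_0\mathbf y^*$, where $c_0$ is an absolute constant.*

*Proof* For $k=1,2,4,\dots$ guess the smallest power of two $\tau_k\ge\bar\theta_k(\mathbf y^*)$. Since $\tau_{2k}\in\{\tau_k,2\tau_k\}$, there are polynomially many guesses. Apply the cited algorithm to $\max_k\bar\theta_k/\tau_k$. Moving each facility of $S^*$ to its nearest client at most doubles every distance, so the optimum is at most 2. We obtain a set $A_0$ of clients for which every $\bar\theta_k(\mathbf y(A_0))$ is at most an absolute constant times $\bar\theta_k(\mathbf y^*)$.

Move each member of $A_0$ to its nearest site. The distance of client $i$ becomes at most $2d(i,A_0)+y_i^*$. Finally, add sites until there are $p$. □

Members of $A$ will be called *pivots*. For a pattern $S$ of load at most 2, put

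$$a_i=d(i,A)+\mu_0,\qquad e_i=a_i+d(i,S).$$

Jensen's inequality gives $m\mathbf h(\mu_0)\le1$. Together with (1) and Lemma 2 this yields

$$\mathbf H(\mathbf e)\le O_q(1),\qquad \mu_0\le a_i\le O(m\mu_0). \tag{6}$$

By convexity, $\mathbf h(x+\eta x')\le\mathbf h(x)+\eta\,\mathbf h(x+x')$. Hence, for any absolute constant $c$,

$$z_i\le ce_i\ \text{ and }\ z_i'\le z_i+c\eta e_i\ \text{ for all }i\quad\Longrightarrow\quad \mathbf H(\mathbf z')\le\mathbf H(\mathbf z)+O_q(\eta). \tag{7}$$

The same holds for sums over a subset of the clients.

## 4 Districts and regions

For a pattern $S$, let $f(x)$ be the facility of $S$ nearest to the point $x$, with ties broken by a fixed order. A pivot $g$ is *tight* if

$$d(g,S)\le\eta\,d(g,A\setminus\{g\}),$$

and $f(g)$ is then its *partner*. The distance to the empty set is infinite. Distinct tight pivots have distinct partners. All other pivots and facilities are *loose*.

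Let $N$ be the number of loose pivots for $S^*$, which is also the number of its loose facilities. We guess $N$. The first step shows that a constant fraction of the loose facilities, less $L$, can be spared.

**Lemma 3** *There is a constant $c_1\in(0,1)$ such that closing some set of at least $c_1N-L$ loose facilities of $S^*$ leaves a pattern $S'$ of load at most $1+\eta$.*

*Proof* Let $f$ be a loose facility, $g$ a pivot nearest to it and $r=d(f,g)$. Call $f$ *isolated* if $d(f,S^*\setminus\{f\})>4r/\eta$. In that case $f$ is the unique nearest facility of every point within $2r/\eta$ of it. So $f=f(g)$, and $g$ is loose because $f$ is not a partner. Hence another pivot $g'$ has $d(g,g')<r/\eta$. Then $f(g')=f$, and $g'$ is loose as well. Each isolated loose facility thus accounts for two loose pivots, so there are at most $N/2$ of them.

For each other loose facility $f$, choose a neighbor in $S^*\setminus\{f\}$ within distance $4d(f,A)/\eta$. Color the facilities black and white at random, and keep the black ones whose chosen neighbor is white. For some coloring this gives a set $F$ of at least $N/8$ loose facilities whose chosen neighbors all lie outside $F$.

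If client $i$ is served by $f\in F$, then $d(f,A)\le e_i$. After any subset of $F$ is closed, its distance is at most $5e_i/\eta$. Let $\mathbf c_f$ be the sum of $\mathbf h(5e_i/\eta)$ over the clients of $f$. By (6), $\sum_{f\in F}\mathbf c_f\le\kappa$ for a constant $\kappa\ge1$. The linear program

$$\max\Big\{\sum_{f\in F}x_f:\ \sum_{f\in F}x_f\mathbf c_f\le\eta,\ \ 0\le x_f\le1\Big\}$$

has the feasible solution $x_f=\eta/\kappa$. An optimal vertex has at most $L$ fractional components. Close the facilities with $x_f=1$ and take $c_1=\eta/(8\kappa)$. □

The patterns $S^*$ and $S'$ have the same tight pivots and the same partners. We next divide the clients into sets that can each be served by one facility. The number of sets exceeds $p$ by only $O(N+L)$.

**Lemma 4** *Let $S$ be $S^*$ or $S'$. With $2^{O(L)}$ guesses one finds a partition of the clients into $p+s$ possibly empty districts, where $s=O(N+L)$, together with a point for each district, called its seat. The following hold.*

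(i) *The seats of $p$ districts are the pivots. The other $s$ districts are called special. At most two seats coincide at any point.*

(ii) *If client $i$ has seat $g$, then $d(i,g)\le2a_i$, $d(g,S)\le2e_i$ and $z_i:=d(i,f(g))\le4e_i$.*

(iii) $\mathbf H(\mathbf z)\le1+O_q(\eta)$.

*Proof* Client $i$ has *scale* $j$ if $2^j\mu_0\le a_i<2^{j+1}\mu_0$. By (6) there are $O(L)$ scales. Among the clients of scale $j$, choose a maximal set of representatives pairwise more than $\eta2^j\mu_0$ apart, and attach each client to a nearest one. This forms *cells*, and each client $i$ is within $\eta a_i$ of its representative.

Consider a cell with representative $x$. Let $g$ be a pivot nearest to $x$, called the pivot of the cell. Write $f=f(x)$, $y=d(x,S)$, $a=a_x$ and $e=a+y$. Call the cell *exceptional* if

$$d(x,f(g))>y+4\eta e. \tag{8}$$

We claim that only $O(N)$ cells are exceptional. Suppose that (8) holds. Then $f\ne f(g)$. Since $d(x,f(g))\le y+2a$, we get $a\le e<a/(2\eta)$. Also,

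$$d(x,f(g))\le d(x,A)+d(g,S)\le y+d(f,A)+d(g,S).$$

So one of $d(f,A)$ and $d(g,S)$ exceeds $2\eta e$. Both are at most $d(f,g)\le e$. There are two cases.

- Suppose $d(f,A)>2\eta e$. If $f$ were the partner of a pivot $g'$, then $g'\ne g$ and $d(g',f)\le\eta\,d(g',g)\le\eta(d(g',f)+e)$. This would give $d(f,A)\le2\eta e$. Hence $f$ is loose.
- Suppose $d(f,A)\le2\eta e<d(g,S)$. A pivot nearest to $f$ is then different from $g$ and lies within $2e$ of $g$. Hence $g$ is loose.

In either case, a loose pivot or facility lies within $e$ of $x$, and its distance $r$ to the other of the two sets $A$, $S$ satisfies $2\eta e<r\le e$. Charge the cell to it. The cells charged to one such point have $2\eta r<a<r/(2\eta)$, so they belong to constantly many scales. Their representatives lie within $r/(2\eta)$ of the point, and those of one scale are more than $\eta^2r$ apart. By the doubling property there are constantly many. Since at most $2N$ pivots and facilities are loose, the claim follows.

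For each scale $j$, guess the number of exceptional cells, rounded up to a multiple $n_j$ of $\lceil(N+1)/L\rceil$. The multipliers are $O(L)$ nonnegative integers with sum $O(L)$, so there are $2^{O(L)}$ guesses, and $\sum_jn_j=O(N+L)$.

Make each of the $n_j\eta^{-q-1}$ most populous cells of scale $j$ a special district, with its representative as the seat. If the scale has fewer cells, take them all. For each pivot, form one district from all remaining cells that have this pivot. This gives (i).

A client $i$ is within $d(i,A)+2\eta a_i\le2a_i$ of its seat $g$. The rest of (ii) follows from $d(g,S)\le d(i,g)+d(i,S)$.

A client of a special district has $z_i\le d(i,S)+2\eta a_i$. A client of any other cell that is not exceptional has $z_i\le d(i,S)+7\eta e_i$, because (8) fails and $e_x\le e_i+2\eta a_i$. By (7), these clients add $O_q(\eta)$ to the load of $S$.

The remaining clients lie in exceptional cells that are not special. For them $e_i\le e_x+2\eta a_i\le a_i/\eta$, so $z_i\le4a_i/\eta$. In scale $j$ there are at most $n_j$ such cells, none more populous than any special cell of that scale. They therefore hold at most a fraction $\eta^{q+1}$ of the clients of the scale. Their total load is at most $\eta^{q+1}(8/\eta)^q\,\mathbf H(\mathbf a)=O_q(\eta)$. This proves (iii). □

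Let $P$ be the family of seats, so that $|P|=p+s\ge|S|$. We now group the seats into regions of bounded size, each of which will choose its own sites. A region may be given an *obligation*, which is a ball in which it must open a site. Other regions can rely on that site without paying for it.

**Lemma 5** *For every constant $\delta\in(0,1)$ there are a constant $M_1$ and a randomized polynomial-time procedure, not depending on $S$, that divides $P$ into regions of at most $M_1$ seats and gives obligations to some of them. With probability at least $1/2$ there are sets $F_G\subseteq J$, one for each region $G$, such that:*

(i) *$|F_G|\le M_1$, and $F_G$ meets the obligation of $G$ if it has one;*

(ii) $\sum_G|F_G|\le|S|+\delta(|P|-|S|)$;

(iii) *for each seat $g\in G$, with $r=d(g,S)$, either $F_G$ has a site within $\eta r$ of $f(g)$, or $f(g)$ lies in an obligation of radius at most $2\eta r$.*

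*Proof* Integer constants $H$ and $M_0\ge3$ will be chosen below. Draw $\tau$ uniformly from $\{0,\dots,H-1\}$ and let $R_k=2^{kH+\tau}$ for integers $k$. Process these radii in increasing order, from below the smallest positive distance to above the largest.

In phase $k$, repeat the following while some remaining seat $x$ has at least $M_0$ remaining seats within distance $R_k$. Draw a radius uniformly from $[R_k,2R_k]$ and remove the remaining seats within that distance of $x$. They form a region with center $x$ and radius parameter $R=R_k$. Its obligation is the ball $B(x,2R/\eta)$, provided that this ball contains a site.

Fewer than $M_0$ seats survive all phases. They form a last region, with $R=\infty$ and no obligation. Every other region has at least $M_0$ seats. At the start of phase $k$, no remaining seat has $M_0$ remaining seats within $R_{k-1}$. The doubling property therefore bounds the size of every region by a constant $M_1$.

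*Unlucky seats.* Let $\gamma\le1/2$ be a small constant. A seat $g$ with $r=d(g,S)>0$ is *unlucky* if one of the following occurs:

- some $R_k$ lies in $[\eta^2r,r/\gamma]$;
- a ball drawn in a phase with $R_k>r/\gamma$ contains some but not all seats of $B(g,2r)$.

The first event has probability at most $(1+\log_2(1/(\eta^2\gamma)))/H$. For the second, only centers within $3R_k$ of $g$ matter. The centers of one phase are more than $R_k$ apart, so at most $12^\nu$ of them matter. Each causes the event with conditional probability at most $4r/R_k$. Summing over the phases gives at most $8\cdot12^\nu\gamma$. Choose $\gamma$, and then $H$, so that each seat is unlucky with probability at most $\delta/3$.

*Remote regions.* A region other than the last is *remote* if $\ell=d(x,S)>R/\eta$. Its seats have $d(g,S)\ge\ell/2$ and $f(g)\in B(x,2\ell)$. Let $F_G$ be a maximal subset of these facilities that are pairwise more than $\eta\ell/2$ apart, with one more site to meet the obligation if needed. Then (iii) holds in $G$. The size of $F_G$ is bounded in terms of $\eta$ and $\nu$, and we choose $M_0$ so that this bound is at most $\delta M_0/3$.

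*Other regions.* If a region with finite $R$ is not remote, each of its seats satisfies

$$d(g,S)\le2R/\eta,\qquad f(g)\in B(x,2R/\eta). \tag{9}$$

For each facility $f$, order the seats $g$ with $f(g)=f$ by their distance to $f$, breaking ties in a fixed way. The first one lying in a nonremote region is the *leader* of $f$. The later ones in nonremote regions are its *followers*.

For a nonremote region $G$, let $F_G$ consist of the facilities of its leaders and of its unlucky followers. By (9), this set meets the obligation unless it is empty. If it is empty and $G$ is not the last region, add one site that does. This gives (i).

To verify (iii), it remains to consider a follower $g\in G$ that is not unlucky. Let $g'\in G'$ be its leader, so that $d(g,g')\le2r$. If $G=G'$ we are done, and this includes the case $r=0$. Otherwise, $R\ge\eta r/2\ge\eta^2r$, and hence $R>r/\gamma$. If the parameter $R'$ of $G'$ also exceeded $r/\gamma$, the earlier of the two regions would contain both seats. Therefore $R'<\eta^2r$. By (9), $f(g)=f(g')$ lies in the obligation of $G'$, whose radius is less than $2\eta r$.

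*Counting.* Let $k\le|S|$ be the number of distinct facilities $f(g)$, $g\in P$, and let $k'\le k$ be the number of leaders. Remote regions, and regions that needed an added site, contain no leaders and use at most $\delta|G|/3$ sites each. No follower is first in the order of its facility, so all followers belong to a fixed set of $|P|-k$ seats. By Markov's inequality, with probability at least $1/2$ at most $2\delta(|P|-k)/3$ of these are unlucky. In that case

$$\sum_G|F_G|\le k'+\frac\delta3(|P|-k')+\frac{2\delta}3(|P|-k)\le k+\delta(|P|-k)\le|S|+\delta(|P|-|S|).\qquad\square$$

## 5 Approximation scheme

When many facilities are loose, those spared by Lemma 3 pay both for the regions and for rounding a linear program.

**Lemma 6** *There is a constant $c_2$ such that, if $N\ge c_2L$, a pattern of load $1+O_q(\eta)$ is found in polynomial time with probability at least $1/2$.*

*Proof* Apply Lemma 4 to $S'$. For $N\ge L$ we have $|P|-|S'|\le s+N\le c_3N$, with a constant $c_3\ge1$. Apply Lemma 5 with $\delta=c_1/(2c_3)$, and put $c_2=2(4M_1+1)/c_1$. If the procedure succeeds, then

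$$\sum_G|F_G|\le p-c_1N+L+c_1N/2\le p-4LM_1 .$$

An *option* for a region is any set of at most $M_1$ sites that meets its obligation, if it has one. There are polynomially many options. Let $v_i$ be the minimum of $d(i,x)+\rho$ over all obligations $B(x,\rho)$. Under option $F$, each client $i$ of the region is *charged* the distance $\min\{d(i,F),v_i\}$. Options with an infinite charge are discarded. Once every region has opened an option, no true distance exceeds its charge.

Under the options $F_G$, Lemmas 5(iii) and 4(ii) bound the charge of client $i$ by $z_i+8\eta e_i$. By Lemma 4(iii) and (7), these charges have load $1+O_q(\eta)$.

Now let every region choose a convex combination of its options. Minimize the largest component of the combined load of the charges, subject to the combined number of sites being at most $p-4LM_1$. This linear program has one equation per region and $L+1$ further constraints. In a basic optimal solution, the regions that use more than one option therefore use at most $2(L+1)\le4L$ options in total.

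Open every option that is used. At most $p$ sites are opened. The true distance of a client is at most its charge under each used option of its region, so the load is at most the optimal value of the program. □

When few facilities are loose there may be none to spare. In that case, however, only $O(L)$ districts share their facilities.

**Lemma 7** *If $N<c_2L$, a pattern of load $1+O_q(\eta)$ is found in polynomial time with probability $2^{-O(L)}$.*

*Proof* Apply Lemma 4 to $S^*$, so that $s=O(L)$. Serve each district by the facility nearest to its seat. For a district $Q$ let $\mathbf w_Q=\sum_{i\in Q}\mathbf h(4e_i)$. This bounds its load both when it is served in this way and when it is served from its seat. By (6), $\sum_Q\mathbf w_Q\le O_q(1)$.

Call $Q$ *critical* if it is special, or shares its facility with another district, or has $\|\mathbf w_Q\|_1>\eta$. At least $p-N$ distinct facilities are used, namely the partners. So at most $2(s+N)$ districts share a facility, and the number $k$ of critical districts is $O(L)$. Guess $k$. Each of the other $p+s-k$ districts has a facility to itself, so the critical districts use at most $k-s$ facilities.

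*Step 1: separation.* Paint each district red with probability $\eta$, independently, and blue otherwise. For each $t\in T$, consider the event that component $t$ of the sum of $\mathbf w_Q$ over the noncritical red districts is at most $2\eta$ times that component of $\sum_Q\mathbf w_Q$. Each event has probability at least $1/2$ and is decreasing in the red set. Decreasing events of independent trials are positively correlated (Harris 1960). Hence, with probability at least $\eta^k2^{-L}$, all critical districts are red and the other red districts have $\sum\mathbf w_Q\le O_q(\eta)$. Assume that this happens.

A *plan* selects $k$ red districts, including all the special ones, and assigns them to at most $k-s$ sites. Every other red district is served from its seat, which is a pivot and thus a site. A plan, together with one site for each blue district, uses at most $(k-s)+(p+s-k)=p$ sites.

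The *reference plan* selects the critical districts and assigns them to their facilities in $S^*$. Together with the facilities of $S^*$ for the blue districts, it has load $1+O_q(\eta)$. We allow only assignments whose client distances are at most $O(m\mu_0)$, with a constant large enough to admit the reference plan.

*Step 2: codes.* We describe the effect of assigning a district $Q$ with seat $g$ to a site $f$ by a sparse integer vector. Put $r=d(g,f)+\mu_0$, and use the grid of values $\xi(1+\eta)^l$, $l\ge0$, where $\xi=\eta\mu_0$. A client $i\in Q$ is *close* if $d(i,g)\le r/\eta$. For a close client:

- let $y_i^+$ be $\max\{d(i,f),\eta r\}$ rounded up to the grid;
- let $y_i^-$ be $d(i,g)$ rounded down to the grid, or $0$ if $d(i,g)<\eta r$.

All nonzero values lie in $[\eta r/2,4r/\eta]$. So one assignment involves constantly many grid values, and $O(L)$ grid values occur overall. The *net count* of a grid value is the number of its occurrences as $y_i^+$ minus the number of its occurrences as $y_i^-$.

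Net counts will be rounded in units that depend on the octave $[2^j\xi,2^{j+1}\xi)$. Let $m_j$ be the number of values $y_i^\pm$ of the reference plan in octave $j$, with $m_0$ increased by one. Let $k_j$ be the number of its nonzero net counts in that octave, summed over its $k$ assignments. Then $\sum_jk_j=O(L)$. In the reference plan $r\le3e_i$ for each $i\in Q$, so its close clients satisfy

$$y_i^+\le d(i,f)+8\eta e_i,\qquad y_i^-\ge d(i,g)-3\eta e_i. \tag{10}$$

In particular, $\sum_jm_j\mathbf h(2^j\xi)\le O_q(1)$. Let $B_j$ be $\max_l m_l2^{-(q+1)(j-l)_+}$, rounded up to a power of two. We have $\mathbf h(2^j\xi)\le2^{j-l}\mathbf h(2^l\xi)$ for $j\le l$, and $\mathbf h(2^j\xi)\le2^{q(j-l)}\mathbf h(2^l\xi)$ for $j>l$. Summing two geometric series gives

$$\sum_jB_j\,\mathbf h(2^j\xi)\le6\sum_lm_l\,\mathbf h(2^l\xi)\le O_q(1). \tag{11}$$

The number $B_0$ has $O(\log m)$ possible values, and $2^{-q-1}\le B_{j+1}/B_j\le1$. So the sequences $(B_j)$ and $(k_j)$ can both be guessed among $2^{O(L)}$ possibilities.

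The unit of octave $j$ is $\omega_j=\eta B_j/(k_j+1)$. The *code* of an assignment has one entry for each grid value, equal to the net count divided by the unit and rounded up to an integer. Since $m_j\le B_j$, the codes of the reference plan have total $\ell_1$-norm at most

$$\sum_j\big(k_j+(k_j+1)/\eta\big)=O(L). \tag{12}$$

The *estimate* of a plan starts from the load of serving all red districts from their seats. For each grid value $x$, in octave $j$, it adds $\omega_j\mathbf h(x)$ times the corresponding entry of the sum of the codes. Thus the estimate depends only on that sum.

For close clients, all rounding raises the estimate. The distance of any other client changes by at most $r<\eta\,d(i,g)\le2\eta a_i$. By (7), the load of every plan is at most its estimate plus $O_q(\eta)$.

Conversely, the estimate of the reference plan is at most its load plus $O_q(\eta)$. The errors in the distances are covered by (7) and (10). Rounding the counts adds at most $\sum_jk_j\omega_j\mathbf h(2^{j+1}\xi)$, which is $O_q(\eta)$ by (11). Therefore any plan with the same code sum as the reference plan exceeds it in load by at most $O_q(\eta)$.

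*Step 3: finding a plan.* If $k=0$, there is only one plan. Otherwise $k>s$, since the critical districts use at least one facility. Give each special district its own color. Color the other red districts independently and uniformly with $k-s$ further colors. With probability at least $e^{-k}$, the critical districts receive distinct colors.

Build plans by dynamic programming, adding one district of an unused color at a time and assigning it either to the last opened site or to a new one. A state records the colors used, the number of sites opened, the last site and the code sum. The $\ell_1$-norm of the code sum is restricted by the bound (12). There are $2^{O(L)}$ integer vectors of dimension $O(L)$ and $\ell_1$-norm $O(L)$, so the number of states is polynomial.

Keep one plan for each reachable state with all $k$ colors and at most $k-s$ sites. One of these plans has the code sum of the reference plan.

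*Step 4: the blue districts.* For each kept plan, assign the blue districts fractionally to sites. Allow only assignments whose load has $\ell_1$-norm at most $\eta$, and minimize the largest component $\lambda$ of the total load. Blue districts are not critical, so their assignments in $S^*$ are allowed. For the plan just identified, $\lambda\le1+O_q(\eta)$.

Fix $\lambda$ and round as follows. Take a vertex of the feasible set and freeze its integral variables. Suppose that $v>0$ variables remain, in $v'$ districts, and that $L'$ load constraints are still imposed. Then $2v'\le v\le v'+L'$. The sum of $1-x$ over the remaining variables $x$ is $v-v'$, which lies between 1 and $L'$.

Raising all these variables to 1 would thus increase the $L'$ loads by at most $\eta L'$ in total. So some imposed constraint can never be exceeded by more than $\eta$. Drop it and repeat. We end with an integral assignment of load at most $\lambda+\eta$. □

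*Proof of Theorem 1* For each of the polynomially many combinations of guesses, run the algorithm of Lemma 6 or Lemma 7, according to $N$, and list all patterns obtained. For a fixed $S^*$ and the correct guesses, a run succeeds with probability at least $2^{-O(L)}=m^{-O(1)}$. Polynomially many repetitions reduce the probability of failure below $2^{-|J|-1}$. There are at most $2^{|J|}$ targets, so with probability at least $1/2$ all are served. Lemma 1 completes the proof when $\eta$ is small enough. □

## 6 Results for inequality measures

By a *criterion* we mean a convex, positively homogeneous function $C:\mathbb R^m_+\to\mathbb R_+$ that is equitably consistent: $\mathbf y\preceq_e\mathbf y'$ implies $C(\mathbf y)\le C(\mathbf y')$. Let $K\ge2$ be an integer. If $\mathbf y$ has at most $m/K$ nonzero outcomes, let $\mathbf y^{[K]}\in\mathbb R_+^m$ contain each of them $K$ times, and zeros elsewhere.

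**Definition 1** *A criterion is $K$-sensitive if $C(\mathbf y^{[K]})\ge2C(\mathbf y)$ for every $\mathbf y$ with at most $m/K$ nonzero outcomes.*

In words, placing the same burden on $K$ times as many people is at least twice as bad. The $\ell_r$ norm is $\lceil2^r\rceil$-sensitive. Sums and maxima of $K$-sensitive criteria are $K$-sensitive. The criterion $\max_k\bar\theta_k(\mathbf y)/\sqrt k$, which compares the entire absolute Lorenz curve with a reference curve, is 4-sensitive.

**Theorem 2** *Fix $\nu$, $K$ and $\varepsilon>0$. In doubling dimension at most $\nu$, a randomized algorithm, polynomial in $n$, returns a list of patterns with the following property, with probability at least $1/2$. For every pattern $S^*$, some listed pattern $S$ satisfies $C(\mathbf y(S))\le(1+\varepsilon)C(\mathbf y(S^*))$ for all $K$-sensitive criteria $C$. In particular, every such criterion that can be evaluated in polynomial time has a randomized polynomial-time approximation scheme.*

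*Proof* Apply Theorem 1 with a large integer $q$ and accuracy $\varepsilon/2$, and let $\mathbf y=\mathbf y(S)$. Let $z_1\ge\dots\ge z_m$ be the outcomes of $S^*$, with $z_i=0$ for $i>m$. Put

$$\hat z_k=\max_{i\ge k}\ z_i\,(i/k)^{2/q},\qquad k=1,\dots,m.$$

This sequence is nonincreasing and $\hat z_k\ge z_k$. Fix $k$ and let $t=\hat z_k$. For $i>k$ we have $h_t(z_i)\le t(k/i)^2$, and these terms sum to at most $kt$. By (4),

$$(x-t)_+\le\frac{h_t(x)}{q-1}\le(x-t)_++\frac{x}{q-1}.$$

Using (2) for $h_t$, we obtain

$$\begin{aligned}\bar\theta_k(\mathbf y)&\le kt+\sum_i(y_i-t)_+\\
&\le\Big(1+\frac\varepsilon2\Big)\sum_{i\le k}\Big(\max\{z_i,t\}+\frac{z_i+t}{q-1}\Big)\le\Big(1+\frac\varepsilon2\Big)\frac{q+1}{q-1}\,\bar\theta_k(\hat{\mathbf z}).\end{aligned}$$

By equitable consistency, $C(\mathbf y)$ is at most the same multiple of $C(\hat{\mathbf z})$.

Define $\mathbf z^{(l)}$ by $z^{(l)}_k=z_{kK^l}$. After sorting, $K$ copies of $\mathbf z^{(l+1)}$ are bounded componentwise by $\mathbf z^{(l)}$. Hence $C(\mathbf z^{(l)})\le2^{-l}C(\mathbf z)$. With $\gamma=K^{2/q}$,

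$$\hat z_k\le\max_{l\ge0}\gamma^{l+1}z_k^{(l)}\le\gamma\Big(z_k+\sum_{l\ge1}(\gamma^l-1)z_k^{(l)}\Big).$$

Since $C$ is monotone and subadditive,

$$C(\hat{\mathbf z})\le\gamma\Big(1+\sum_{l\ge1}(\gamma^l-1)2^{-l}\Big)C(\mathbf z).$$

The factor on the right tends to 1 as $q\to\infty$, at a rate depending only on $K$. □

Ogryczak (2009, Table 1) gives the coefficients $\alpha$ for which $\mu+\alpha\varrho$ is equitably consistent, for nine inequality measures $\varrho$. Table 1 shows how Theorem 2 applies to these criteria.

**Table 1** Sensitivity of the criteria $\mu+\alpha\varrho$

| Measure $\varrho$ | Range of $\alpha$ | $K$ |
|---|---|---|
| Mean absolute difference (Gini) | $(0,1]$ | 4 |
| Mean absolute semideviation | $(0,1]$ | 4 |
| Mean absolute deviation | $(0,1/2]$ | 4 |
| Standard deviation | $(0,1/\sqrt{m-1}]$ | 4 |
| Maximum absolute deviation | $(0,1/(m-1)]$ | 4 |
| Maximum absolute difference | $(0,1/m]$ | 4 |
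| Standard upper semideviation | $(0,1]$ | 16 |
| Conditional $\beta$-semideviation, $\beta$ fixed | $(0,1]$ | $\lceil2/\beta\rceil$ |
| Maximum upper semideviation | fixed in $(0,1]$ | no scheme unless NP = RP |

In the first six rows $\alpha\varrho\le\mu$ on nonnegative vectors, so $\mu\le C\le2\mu$ and $K=4$ suffices. In the seventh row, let $\|\mathbf y\|$ be the root mean square. The standard upper semideviation satisfies $\bar\sigma\le\|\mathbf y\|\le\mu+\bar\sigma$. Thus $C$ lies between $\mu+\alpha\|\mathbf y\|$ and half of this quantity, which 16 copies multiply by at least 4. In the eighth row $\mu\le C\le\mu/\beta$.

For the last row, recall that the planar Euclidean $p$-center problem is NP-hard to approximate within the factor $1.8$ (Feder and Greene 1988). By the discretization in Sect. 2, it remains hard within $1.5$ with a finite set of sites. Add one remote site carrying $\lceil100m/\alpha\rceil$ clients, and allow one more facility. Every good pattern opens that site. The criterion $(1-\alpha)\mu+\alpha M$ then lies between $\alpha M$ and $1.01\alpha M$, so a scheme for it would approximate the center problem.

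For rank-dependent criteria the boundary can be located exactly, provided that the size of the surrounding population is left open. Let $w:[0,1]\to[0,1]$ be concave and nondecreasing, with $w(0)=0$ and $w(1)=1$. Suppose that the $m$ clients belong to a population of $W\ge m$ people, the others having outcome zero. The corresponding ordered median criterion is

$$C_{w,W}(\mathbf y)=\int_0^\infty w\big(|\{i:y_i>t\}|/W\big)\,dt .$$

Call $w$ *approximable* if, for every $\varepsilon>0$, some randomized algorithm polynomial in $n$ does the following on planar instances. With probability at least $1/2$, it returns a list that contains a $(1+\varepsilon)$-optimal pattern for $C_{w,W}$ for each $W\ge m$.

**Theorem 3** *Unless NP = RP, the function $w$ is approximable if and only if*

$$\limsup_{\beta\to0}\ w(\beta/2)/w(\beta)<1 .$$

*Proof* Suppose that $w(\beta/2)\le\gamma w(\beta)$ for all $\beta\le\beta_0$, where $\gamma<1$. Choose $k$ with $\gamma^k\le1/2$ and put $K=\lceil2^k/\beta_0\rceil$. For $\beta\le1/K$ we get $w(K\beta)\ge w(2^k\beta)\ge2w(\beta)$. Every $C_{w,W}$ is then $K$-sensitive, and Theorem 2 applies.

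Otherwise, for any $m$ there is $\beta\le1/m$ with $w(\beta/2)\ge(1-\frac1{100m})w(\beta)$. Concavity gives $w(m\beta)\le1.02\,w(\beta)$. For $W=\lfloor2/\beta\rfloor$ we have $W\ge m$, $1/W\ge\beta/2$ and $m/W\le m\beta$. Hence

$$w(1/W)\,M(\mathbf y)\le C_{w,W}(\mathbf y)\le1.04\,w(1/W)\,M(\mathbf y).$$

The listed pattern with the smallest maximum distance would approximate the $p$-center problem within $1.04(1+\varepsilon)$. For small $\varepsilon$ this implies NP = RP. □

## 7 Concluding remarks

In fixed dimension, the requirement of equity need not destroy the approximability of the median problem. One list, computed without knowing the decision maker's criterion, serves all $K$-sensitive criteria. It also matches every equitably efficient pattern in the sense of (2), including the patterns that no given bicriteria model would select.

The result has three limitations. First, the degree of the polynomial is very large, so the algorithm settles a question of complexity and is not a practical method. Second, the time is polynomial in the total demand. Example 2 shows that this is necessary for the list of Theorem 1, but it may be avoidable for a single criterion. Third, the converse in Theorem 3 concerns rank-dependent criteria with an unspecified population size, and we do not claim that sensitivity is necessary for every sequence of norms.

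The doubling property is used only in Lemmas 4 and 5. Whether Theorem 1 also holds on planar networks, whose doubling dimension is unbounded, remains open.
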